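# The Price of Unknown Judges: Near-Oracle Ranking without Ground Truth under Uniform Pair Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Leaderboards for large language models (LLMs) are often built from the verdicts of judges whose reliability cannot be checked against ground truth. We measure the cost of this ignorance against an oracle that knows every judge and every other model, and has only to order one pair. We consider $N$ models, $K$ judges, and independent comparisons of uniformly sampled pairs.

Suppose that the judges share an order and that distant opponents are not much more informative than near ones. We give a polynomial-time procedure that certifies every pair the oracle can order, using $\sqrt K$ times the oracle's data up to logarithmic factors. The assumptions cover the judge-aware Bradley–Terry–Luce model with arbitrary scores and nonnegative discriminations. They also cover hidden prompt-dependent discrimination, Thurstone judges and noisy sorting, and the procedure is not told which holds.

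In the judge-aware model, a second procedure removes the factor $\sqrt K$ for all pairs that avoid a set of at most $K$ models. Its running time is exponential in $K\log K$. Both the factor $\sqrt K$ and the number $K$ are optimal in the worst case, up to logarithmic factors. All certificates are valid in finite samples whenever the judges are strongly stochastically transitive with respect to a common order.

## 1. Introduction

Open-ended LLM outputs rarely come with reference answers. A common remedy is to show two responses to another LLM and ask which is better (Zheng et al., 2023). Judges differ widely in quality, and an evaluator without labels has no direct way to grade them.

Xu et al. (2026) address this difficulty with a judge-aware Bradley–Terry–Luce (BTL) model, in which judge $k$ prefers model $i$ to model $j$ with probability

$$P^k_{ij}=\sigma\big(\gamma_k(s_i-s_j)\big),\qquad \sigma(t)=(1+e^{-t})^{-1}. \tag{1}$$

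They estimate the scores $\mathbf s$ and the discriminations $\boldsymbol\gamma$ jointly. They prove asymptotic normality for fixed $N$ and $K$, on a compact parameter space and under correct specification.

This leaves open how much is lost by not knowing the judges. The cases that matter most lie outside a compact parameter space, because a panel may contain useless judges next to nearly perfect ones. Xu et al. had to drop a judge with $\widehat\gamma\approx0$ from their interval computations. They also report that larger panels can hurt at small budgets, and note that a single $\gamma_k$ cannot describe reliability that varies with the task.

We answer the question pair by pair, for uniformly sampled pairs and up to logarithmic factors. Let $\mathcal I_{ij}$ be the Hellinger information between the true instance and the instance with $i$ and $j$ exchanged. It is proportional to the comparison budget. An oracle that knows everything else can order the pair once $\mathcal I_{ij}$ is a large constant, and nobody can when it is small. Below, $\widetilde O$ hides powers of the logarithms of $N$, $K$, the budget and the inverse error probability.

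Our contributions are the following.

1. **Validity.** We construct certified partial orders that are correct with prescribed probability at every sample size. This requires only strong stochastic transitivity (SST) with respect to an order shared by the judges.
2. **Every pair, at price $\sqrt K$.** Under an ordinal regularity condition, a polynomial-time procedure certifies all pairs with $\mathcal I_{ij}\ge\widetilde O(\sqrt K)$ (Theorem 3.5). Model (1) satisfies the condition for all scores and all $\gamma_k\ge0$. Each judge may also have its own unknown link and score scale.
3. **All but $K$ models, at logarithmic price.** Under model (1), all pairs with $\mathcal I_{ij}\ge\widetilde O(1)$ can be certified outside a set of at most $K$ models, however large $N$ is (Theorem 3.7). The procedure takes polynomial time for fixed $K$.
4. **Lower bounds.** Already in model (1), neither $\sqrt K$ nor $K$ can be improved by more than logarithmic factors (Theorem 3.8).

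Section 2 discusses earlier work. Section 3 presents the model, the procedures and the results. Section 4 discusses limitations, and Appendix A contains the proofs.

## 2. Related Work

### 2.1 Statistical Models for Pairwise Ranking

Chen et al. (2022) determine minimax rates for full ranking in the BTL model with its known link. For the nonparametric SST class (Shah et al., 2017), Shah and Wainwright (2018) show that counting wins is optimal in a worst-case sense.

The closest work to ours is Chen et al. (2017). They compare algorithms for selecting the top items with the best algorithm for each instance. For one SST judge and a fixed number of comparisons per pair, they prove that the optimal ratio of sample sizes is $\widetilde\Theta(\sqrt N)$. We show that this polynomial dependence on $N$ disappears for a class containing the standard comparison models and their scale mixtures. Our basic test, which accepts either one overwhelming coordinate or a majority of coordinates, follows their idea of combining a maximum rule with a counting rule.

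Refining a ranking on fresh batches of passive data is an idea we take from the multistage algorithm of Mao et al. (2018). Their guarantee concerns noisy sorting with one constant winning probability. Pilliat et al. (2024) develop an iterative method with minimax guarantees in Frobenius norm for isotonic matrices. Our new step is to show that an interval of an imperfect ranking retains, up to logarithmic factors, the Hellinger information of each sufficiently informative pair.

### 2.2 Judge Reliability in Pairwise Ranking

Learning annotator quality without labels goes back to Dawid and Skene (1979). Jin et al. (2020) study model (1) and prove that alternating gradient descent converges, up to a statistical error, when started near the truth. Our procedures need no such initialization and no bounds on the parameters.

To order the judges, we use selection by pairwise tests, in the tradition of Le Cam (1973) and Birgé (2006). Our lower bound applies the method of Assouad (1983) to a population of experts and coin-flippers, as in the spammer–hammer model of Karger et al. (2014).

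### 2.3 Ranking Large Language Models

Judge-specific scales for LLM evaluation are also used by Qian et al. (2026) and Ahn (2026). Yu et al. (2026) add low-rank disagreement to model (1) and prove local convergence and fixed-panel asymptotic normality. Their judges may disagree about the order, which we do not allow. Our guarantees instead hold in finite samples and uniformly over instances. We convert pairwise statements into rank intervals in the same way as Mogstad et al. (2024).

## 3. Model and Method

### 3.1 Problem Setup and Model

There are $N\ge2$ models and $K\ge1$ judges. Judge $k$ prefers $a$ to $b$ with probability $P^k_{ab}=1-P^k_{ba}$, and $P^k_{aa}=1/2$. The judge compares each pair a Poisson number of times with known mean $\lambda_k>0$, which may be far below one. All comparisons are independent. The numbers of wins are therefore independent variables

$$X^k_{ab}\sim\mathrm{Poi}(\lambda_kP^k_{ab}),$$

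and the expected budget is $T=\binom N2\sum_k\lambda_k$. For convenience, the evaluator also simulates independent diagonal entries $X^k_{aa}\sim \mathrm{Poi}(\lambda_k/2)$.

A sample of exactly $T$ i.i.d. comparisons with uniform pairs reduces to this scheme at half the rates. One keeps the first $\mathrm{Poi}(T/2)$ comparisons, which is possible except with probability $e^{-T/12}$.

In the analysis, we label the models from worst to best. The evaluator does not know this labelling.

**Assumption 3.1 (Common order).** For all $i>j$, all $x$ and all $k$, we have $P^k_{ix}\ge P^k_{jx}$.

A declaration $i\succ j$ is *correct* if $i>j$ and at least one of these inequalities is strict. Validity will require only Assumption 3.1. For power, we also require that moving an opponent further from a pair cannot make it much more informative about that pair.

**Assumption 3.2 ($\kappa$-regularity).** For some $\kappa\ge1$ and every judge $k$,

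$$\sqrt{P^k_{iy}}-\sqrt{P^k_{jy}}\le\kappa\Big(\sqrt{P^k_{ix}}-\sqrt{P^k_{jx}}\Big)\qquad (j<i\le x\le y),$$

$$\sqrt{P^k_{yj}}-\sqrt{P^k_{yi}}\le\kappa\Big(\sqrt{P^k_{xj}}-\sqrt{P^k_{xi}}\Big)\qquad (y\le x\le j<i).$$

**Proposition 3.3 (Standard judges are regular).** *For each $k$, let $s^k_1\le\dots\le s^k_N$ be real numbers and let $\mu_k$ be a probability measure on $[0,\infty)$. If*

$$P^k_{ab}=\int\sigma\big(\gamma(s^k_a-s^k_b)\big)\,\mu_k(d\gamma), \tag{2}$$

*then Assumptions 3.1 and 3.2 hold with $\kappa=8$. The same is true of limits of such matrices. If $\sigma$ is replaced by the normal distribution function, they hold with an absolute constant $\kappa$.*

Model (1) is the case of point masses and common scores. A general $\mu_k$ describes a judge whose discrimination depends on an unobserved feature of a freshly drawn prompt. Noisy sorting, where the better model wins with a fixed probability, is a limit of two-point mixtures.

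### 3.2 The Oracle Benchmark

Let $h(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2$. The *oracle information* of a pair is

$$\mathcal I_{ij}=\sum_{k=1}^K\lambda_k\Big\{h(P^k_{ij},P^k_{ji})+2\sum_{x\ne i,j}h(P^k_{ix},P^k_{jx})\Big\}. \tag{3}$$

**Proposition 3.4 (Oracle threshold).** *Consider an instance and the instance obtained by exchanging models $i$ and $j$. The likelihood ratio test between them errs with probability at most $e^{-\mathcal I_{ij}/2}$. If any test errs with probability at most $\delta$ under both, then $\mathcal I_{ij}\ge\log(1/(4\delta))$.*

This oracle already knows the judges exactly, so labelled data used to calibrate them could not improve on it. In model (1), up to absolute constants,

$$\mathcal I_{ij}\asymp\sum_k\lambda_k\min\{1,\gamma_k(s_i-s_j)\}^2\sum_{x=1}^N e^{-\gamma_k\,\mathrm{dist}(s_x,[s_j,s_i])} \tag{4}$$

for $i>j$ (see Appendix A.6). Matching the oracle thus requires finding, for each pair, both the useful judges and the useful opponents.

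### 3.3 Certification by Window Tests

Fix $\delta\in(0,1/2]$ and put

$$m=\lceil\log_2(T+2)\rceil,\qquad \ell=5\log\frac{NK(T+2)}{\delta}.$$

Given count vectors $\mathbf A,\mathbf B$ with one coordinate per judge, the **panel test** fires if

$$\max_k\big(\sqrt{A_k}-\sqrt{B_k}\big)>2\sqrt\ell\qquad\text{or}\qquad\sum_k\operatorname{sgn}(A_k-B_k)>\sqrt{2K\ell}.$$

A **window** of a ranking is a nonempty set of models that are consecutive in it. A **round** takes a ranking and a batch of data. For every ordered pair $(a,b)$ and every window $R$, it applies the panel test twice, using the counts in that batch:

$$\text{wins: } A_k=\sum_{x\in R}X^k_{ax},\ \ B_k=\sum_{x\in R}X^k_{bx};\qquad \text{losses: } A_k=\sum_{x\in R}X^k_{xb},\ \ B_k=\sum_{x\in R}X^k_{xa}.$$

The round declares $a\succ b$ if any of these tests fires.

**Algorithm 1.**

1. Assign each count, including the simulated ones, independently to at most one batch. Pilot batch $t\in\{1,\dots,m\}$ has probability $2^{-t}/3$. A selection batch and a certification batch have probability $1/3$ each.
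2. Start from any ranking. For $t=m,\dots,1$, run a round on pilot batch $t$, and replace the ranking by one that respects that round's declarations, if one exists. Call the result the *pilot ranking*.
3. Run a round with the pilot ranking on the certification batch, and output its declarations.

The selection batch is used only in Section 3.5. The algorithm does not need to know $\kappa$, and its expected running time is polynomial in $N$, $K$ and $T$.

### 3.4 Finite-Sample Properties

Throughout, $C$ denotes an absolute constant.

**Theorem 3.5 (Every pair).** *Under Assumption 3.1, there is an event of probability at least $1-\delta$ on which every declaration output by Algorithm 1 is correct. If Assumption 3.2 also holds, then on this event the output contains $i\succ j$ for every $i>j$ with*

$$\mathcal I_{ij}\ \ge\ C\kappa^6\ell^3\min\{K,\sqrt{K\ell}\}. \tag{5}$$

The proof rests on a dichotomy. A model that the pilot ranking wrongly puts in a window is either close to the window in true rank or nearly indistinguishable from one of its ends. There are few models of the first kind. Those of the second kind are almost as useful, as opponents, as the intended members of the window.

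**Corollary 3.6.** *On the event of Theorem 3.5, the following hold. Part (a) needs Assumption 3.1, and parts (b) and (c) need both assumptions.*

*(a) For every model $a$, its rank from the top lies between $1+\#\{b:b\succ a\}$ and $N-\#\{b:a\succ b\}$.*

*(b) Fix the judges' shares of the budget. Suppose that some procedure, which may know the instance up to relabelling the models, finds the best $n$ models with budget $T_0$ and probability at least $0.95$ under every relabelling. Then Algorithm 1 certifies that set whenever $T/T_0$ is at least the right side of (5). The same holds for the full ranking.*

*(c) Let $K=1$, and let $\hat a(1),\dots,\hat a(N)$ list the models from worst to best in any order respecting the output. Then*

$$\max_r\sum_x\big(P_{\hat a(r)x}-P_{rx}\big)^2\le C\kappa^6\ell^3/\lambda_1.$$

For one regular judge, part (b) gives a polylogarithmic competitive ratio, compared with $\widetilde\Theta(\sqrt N)$ under SST alone (Chen et al., 2017). Part (c) gives total squared error $\widetilde O(N/\lambda_1)$. The polynomial-time bound of Pilliat et al. (2024), which covers the whole SST class, is $\widetilde O(N^{7/6}\lambda_1^{-5/6})$ for $\lambda_1\in[1/N,1]$.

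### 3.5 Learning the Order of the Judges

Algorithm 1 never learns which judges are good. In model (1), this can be learned once and shared between pairs. We show that it suffices to learn an *order* of the judges, without estimating any $\gamma_k$.

For a nonempty set $S$ of judges, the *pooled judge* $S$ has counts $\sum_{k\in S}X^k_{ab}$. Rounds for a pooled judge use the panel test with $K=1$, keeping $m$ and $\ell$ unchanged. A *prefix* of an ordering of the judges is a nonempty initial segment. Let $\Gamma$ be the absolute multiple of $\ell^3$ specified in Appendix A.6.

**Algorithm 2.**

1. Run Algorithm 1. Using the same batches, also compute a pilot ranking $r_S$ for every pooled judge $S$.
2. For each ordering $\pi$ of the judges and each pair $e$ of models, let $Y_\pi(e)$ be the largest value of $|\sqrt A-\sqrt B|$ for $e$ on the selection batch. The maximum is over pooled prefixes $S$ of $\pi$, windows of $r_S$, and wins and losses.
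3. For $L=1,\dots,K+1$, put $\tau=4\sqrt{\ell L}$. Call $\pi$ *admissible* if, for every ordering $\pi'$, the graph on the models with edge set
$$\big\{e:\ Y_{\pi'}(e)\ge(6\sqrt\Gamma+2)\tau,\ \ Y_\pi(e)<4\tau\big\}$$
has a vertex cover of size at most $K/(2L)$. Let $\hat\pi_L$ be an admissible ordering, or any ordering if none exists.
4. For every prefix $S$ of every $\hat\pi_L$, run a round for the pooled judge $S$ with ranking $r_S$ on the certification batch. Output these declarations together with those of Algorithm 1.

An admissible ordering thus finds evidence on almost every pair for which any competitor finds strong evidence. Vertex covers of this size can be found by branching, so the expected running time is $2^{O(K\log K)}\,\mathrm{poly}(N,T)$.

**Theorem 3.7 (All but $K$ models).** *Algorithm 2 satisfies the conclusions of Theorem 3.5. Suppose in addition that model (1) holds, with any $\mathbf s\in\mathbb R^N$ and $\boldsymbol\gamma\in[0,\infty)^K$. Then the event of probability at least $1-\delta$ can be chosen so that the following also holds. For each $L\in\{1,\dots,K+1\}$ there is a set $E_L$ of at most $K/L$ models such that the output contains $i\succ j$ whenever*

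$$i>j,\qquad i,j\notin E_L,\qquad \mathcal I_{ij}\ge C\ell^7L.$$

Taking $L=1$, each unknown judge costs at most one model. The set $E_L$ is random, and declarations involving its members are still correct. Those models may simply be ordered less completely.

### 3.6 Lower Bound

**Theorem 3.8 (Both prices are necessary).** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, let $M$ be an integer with $1\le M\le\min\{K,N/2\}$, and let $\lambda_k=1/M$ for all $k$. For every procedure that outputs a ranking, there is an instance of model (1) with $M$ disjoint pairs, each satisfying*

$$\mathcal I_{ij}\ge\tfrac1{20}\sqrt{K/M},$$

*such that the expected number of these pairs ranked wrongly is at least $M/4$.*

With $M=1$, the factor $\sqrt K$ in (5) is necessary. More generally, fix an information threshold $J\ge1$ with $400J^2\le K$, and take $M=\lfloor K/(400J^2)\rfloor$ and $N\ge2M$. No procedure can guarantee, with probability $7/8$, to order all pairs with information at least $J$ outside a set of fewer than $M/8$ models. Since $T\le N^2K$ here, the exceptional set in Theorem 3.7 with $L=1$ has the optimal size up to logarithmic factors.

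## 4. Conclusion and Discussion

In the judge-aware BTL model with uniformly sampled pairs, we have determined two prices of not knowing the judges, up to logarithmic factors. An evaluator who wants every pair that the oracle can order needs $\sqrt K$ times as much data in the worst case. An evaluator who can give up $K$ models needs only logarithmically more data. The first guarantee extends to regular judges with unknown links and hidden prompt-dependent discrimination.

The results have several limits. The certified order is the one shared by the judges, so a bias common to all of them remains undetected. Comparisons must be independent, and non-uniform or adaptive choices of pairs are not treated. Our constants and logarithmic powers are large, and we report no experiments. The theorems describe scaling and do not establish an advantage at current benchmark sizes.

Two questions remain open. Between the two endpoints, our upper bound on the exceptional set scales as $K/L$ and our lower bound as $K/L^2$. We also do not know whether the guarantee of Theorem 3.7 is attainable in time polynomial in $K$.

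## Impact Statement

Certified partial orders can discourage over-interpretation of small leaderboard gaps. They certify agreement with a panel's common preference and should not be read as evidence that this preference is right.

## Appendix A. Proofs of Main Results

Norms are Euclidean, and $[a,b]$ denotes an interval of true labels when $a,b$ are models. The definitions of $m$ and $\ell$ give

$$(N-1)\sum_k\lambda_k\le2^m,\qquad \max\{10,\ m,\ 1+\log N\}\le\ell,\qquad e^{-\ell}\le\frac{\delta}{512N^4K^5m}. \tag{A.1}$$

The first two inequalities remain true for a pooled judge. They are the only properties of $m$ and $\ell$ used in Appendix A.4.

### A.1 Proof of Proposition 3.3

Assumption 3.1 follows from monotonicity of the link.

Call a positive nonincreasing function $G$ on $[0,\infty)$ *$c$-tame* if there is a nonincreasing $\widetilde G$ such that $\widetilde G^{1/2}$ is convex and, for all $t,\Delta\ge0$,

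$$c\widetilde G\le G\le\widetilde G,\qquad c\{\widetilde G(t)-\widetilde G(t+\Delta)\}\le G(t)-G(t+\Delta)\le\widetilde G(t)-\widetilde G(t+\Delta).$$

Since $\sqrt u-\sqrt v=(u-v)/(\sqrt u+\sqrt v)$, the decrement of $G^{1/2}$ over $[t,t+\Delta]$ lies between $c$ and $c^{-1/2}$ times that of $\widetilde G^{1/2}$. The latter decrement is nonincreasing in $t$. Hence a judge with $P_{ab}=G(s_b-s_a)$ for $a\le b$ satisfies both parts of Assumption 3.2 with $\kappa=c^{-3/2}$.

If $G$ is $c$-tame, so is $t\mapsto\int G(\gamma t)\mu(d\gamma)$. Indeed, the displayed inequalities can be integrated. Moreover, $\{\int\widetilde G(\gamma t)\mu(d\gamma)\}^{1/2}$ is the $L^2(\mu)$ norm of nonnegative convex functions of $t$, and is therefore convex.

The function $\sigma(-t)$ is $1/4$-tame with $\widetilde G(t)=e^{-t}$, because $\sigma(-t)$ and $\sigma'(t)$ both lie in $[e^{-t}/4,e^{-t}]$. This gives $\kappa=8$. Both assumptions are preserved under limits.

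Now let $G$ be the normal upper tail. Its square root is convex wherever $2tG(t)\ge -G'(t)$. By the Mills ratio bound $G(t)\ge -G'(t)\,t/(1+t^2)$, this holds for $t\ge1$. Replace $G^{1/2}$ on $[0,1]$ by its tangent at $1$, and square the result. The values and derivatives of this function are within constant factors of those of $G$, by continuity on $[0,1]$. A constant multiple of it therefore serves as $\widetilde G$. ∎

### A.2 Proof of Proposition 3.4

The affinity $\sum\sqrt{pp'}$ between $\mathrm{Poi}(\alpha)$ and $\mathrm{Poi}(\beta)$ equals $\exp\{-(\sqrt\alpha-\sqrt\beta)^2/2\}$. Multiplying over all counts, the affinity between the two instances is $e^{-\mathcal I_{ij}/2}$.

The smallest sum of the two error probabilities is $\sum\min(p,p')$, attained by the likelihood ratio test. This sum is at most the affinity. By Cauchy–Schwarz, it is at least half the squared affinity. ∎

### A.3 The Panel Test

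For $X\sim\mathrm{Poi}(\mu)$ and $t\ge0$,

$$\mathbb P(\sqrt X-\sqrt\mu\ge t)\le e^{-t^2},\qquad \mathbb P(\sqrt X-\sqrt\mu\le-t)\le e^{-t^2}. \tag{A.2}$$

This follows from Chernoff's bound and the inequality $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

Put $\Lambda=50\ell\min\{K,\sqrt{K\ell}\}$.

**Lemma A.1.** *Let all $A_k\sim\mathrm{Poi}(\alpha_k)$ and $B_k\sim\mathrm{Poi}(\beta_k)$ be independent.*

*(a) If $\alpha_k\le\beta_k$ for all $k$, the panel test fires with probability at most $3Ke^{-\ell}$.*

*(b) If $\alpha_k\ge\beta_k$ for all $k$ and $\sum_k(\sqrt{\alpha_k}-\sqrt{\beta_k})^2\ge\Lambda$, it fails to fire with probability at most $2e^{-\ell}$.*

*Proof.* Let $\eta_k=(\sqrt{\alpha_k}-\sqrt{\beta_k})^2$. Suppose that $\alpha_k\ge\beta_k$, and let $p$ be the joint mass function of $(A_k,B_k)$. Then $p(a,b)\ge p(b,a)$ for $a>b$, so

$$\mathbb E\operatorname{sgn}(A_k-B_k)=1-\sum_{a,b}\min\{p(a,b),p(b,a)\}\ge1-e^{-\eta_k}\ge\frac{\eta_k}{1+\eta_k}.$$

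By symmetry, the expectation is nonpositive when $\alpha_k\le\beta_k$.

In case (a), (A.2) bounds the probability of the first firing condition by $2Ke^{-\ell}$. Hoeffding's inequality bounds that of the second by $e^{-\ell}$.

In case (b), if some $\eta_k>16\ell$, then (A.2) shows that the first condition fails with probability at most $2e^{-\ell}$. Otherwise $\sum_k\eta_k<50K\ell$, so $\Lambda=50\ell\sqrt{K\ell}$. The sum of signs then has mean at least $\Lambda/(17\ell)>2\sqrt{2K\ell}$, and Hoeffding's inequality applies. ∎

We say that a test *errs* if it fires in case (a) or fails to fire in case (b).

### A.4 Windows of an Approximate Ranking

This subsection is deterministic and uses Assumptions 3.1 and 3.2. Define

$$d_k(a,b)=|P^k_{ab}-\tfrac12|,\qquad D(a,b)^2=\sum_k\lambda_kd_k(a,b)^2,\qquad Q(a,b)=|a-b|\,D(a,b)^2.$$

These quantities do not decrease when the interval between $a$ and $b$ is enlarged. For $q>0$, a ranking is **$q$-accurate** if it correctly orders every pair with $Q(a,b)\ge q$.

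For $i>j$, the information in the wins against a set $R$ is

$$H(R)=\sum_k(\sqrt{\alpha_k}-\sqrt{\beta_k})^2,\qquad\alpha_k=\lambda_k\sum_{x\in R}P^k_{ix},\quad\beta_k=\lambda_k\sum_{x\in R}P^k_{jx}.$$

The information in the losses is defined analogously. In a batch sampled with probability $f$, both are multiplied by $f$.

The *reflection* $P_{ab}\mapsto P_{N+1-b,\,N+1-a}$ preserves both assumptions, reverses the order, and exchanges wins with losses. We use it to omit symmetric cases.

**Lemma A.2.** *For every judge, all $i>j$ and all $x$, each of*

$$P_{ix}-P_{jx},\qquad\sqrt{P_{ix}}-\sqrt{P_{jx}},\qquad\sqrt{P_{xj}}-\sqrt{P_{xi}}$$

*lies in $[0,2\kappa d(i,j)]$. If $j\le x\le i$, then also $P_{ix}-P_{jx}\ge d(i,j)/(2\kappa)$.*

*Proof.* Nonnegativity is Assumption 3.1. Write $d=d(i,j)$, and note that $\sqrt{1/2}-\sqrt{P_{ji}}\le\sqrt2\,d$. We bound the first two quantities in three cases.

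- If $x\ge i$, compare the opponents $i$ and $x$ in Assumption 3.2. This gives $\sqrt{P_{ix}}-\sqrt{P_{jx}}\le\sqrt2\kappa d$. Both probabilities are at most $1/2$, so $P_{ix}-P_{jx}\le2\kappa d$.
- If $x\le j$, the reflected argument gives $P_{ix}-P_{jx}=P_{xj}-P_{xi}\le2\kappa d$. Since $P_{ix},P_{jx}\ge1/2$, their square roots differ by no more than this.
- If $j<x<i$, both probabilities lie in $[1/2-d,1/2+d]$, so both differences are at most $2d$.

The bound on the third quantity follows by reflection.

For $j\le x\le i$, apply the first bound to the pair $(x,j)$ and the opponent $i$. It gives $d(i,j)-d(i,x)=P_{xi}-P_{ji}\le2\kappa d(x,j)$. The last claim follows because $P_{ix}-P_{jx}=d(i,x)+d(x,j)$. ∎

The **hull** of a set is the smallest window containing it. If $R$ is the hull of $[a_-,a_+]$ in a $q$-accurate ranking, then

$$x\in R,\ x>a_+\ \Rightarrow\ Q(x,a_+)<q;\qquad x\in R,\ x<a_-\ \Rightarrow\ Q(a_-,x)<q. \tag{A.3}$$

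Indeed, in the first case $x$ is ranked below some $y\in[a_-,a_+]$, so $Q(x,a_+)\le Q(x,y)<q$. The second case is symmetric.

**Lemma A.3 (Refinement).** *If a ranking is $q$-accurate, $i>j$ and $Q(i,j)\ge q/2$, then the hull $R$ of $[j,i]$ satisfies $H(R)\ge Q(i,j)/(272\kappa^2)$.*

*Proof.* Write $n=i-j$ and $D=D(i,j)$. Define nonnegative vectors by

$$u_k(x)=\sqrt{\lambda_k}\,(P^k_{ix}-P^k_{jx}),\qquad v_k=\sqrt{\lambda_k}\,d_k(i,j)/D,$$

so that $\|v\|=1$. Call $x$ *useful* if $\langle v,u(x)\rangle\ge D/(2\kappa)$. By Lemma A.2, every $x\in[j,i]$ is useful.

If $x\in R$ and $x\ge i+8n$, then (A.3) gives $D(x,i)^2<q/(8n)\le D^2/4$. Also,

$$P^k_{ix}-P^k_{jx}=d_k(x,j)-d_k(x,i)\ge d_k(i,j)-d_k(x,i).$$

By Cauchy–Schwarz, $\langle v,u(x)\rangle\ge D-D(x,i)\ge D/2$, so $x$ is useful. The same argument applies to $x\in R$ with $x\le j-8n$.

The number $U$ of useful elements of $R$ therefore satisfies $U\ge n$ and $|R|\le U+16n\le17U$. Since $\alpha_k,\beta_k\le\lambda_k|R|$,

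$$\sqrt{H(R)}\ge\sum_kv_k\frac{\alpha_k-\beta_k}{2\sqrt{\lambda_k|R|}}=\frac{\sum_{x\in R}\langle v,u(x)\rangle}{2\sqrt{|R|}}\ge\frac{\sqrt U\,D}{4\sqrt{17}\,\kappa}.\qquad∎$$

The quantity $Q$ accounts only for opponents between $j$ and $i$. The next lemma recovers the information carried by all opponents, including that in rare upsets.

**Lemma A.4 (One window suffices).** *Let $C_1=10^5\kappa^4$ and $q\ge1$. If a ranking is $q$-accurate, $i>j$ and $\mathcal I_{ij}\ge C_1\ell^2q$, then the wins or the losses against some window have information at least $\mathcal I_{ij}/(C_1\ell^2)$.*

*Proof.* Write $\mathcal I=\mathcal I_{ij}$ and $Q=Q(i,j)$. Let

$$\varphi_k(x)=\sqrt{\lambda_kP^k_{ix}},\qquad\psi_k(x)=\sqrt{\lambda_kP^k_{jx}},\qquad g(x)=\varphi(x)-\psi(x),$$

and let $g'_k(x)=\sqrt{\lambda_kP^k_{xj}}-\sqrt{\lambda_kP^k_{xi}}$.

*Step 1: choose a scale.* For $x>i$, both arguments of $h$ in (3) are at most $1/2$, so the second square in $h$ is at most the first. The reverse holds for $x<j$. The direct term and the terms with $j<x<i$ have $h\le8d_k(i,j)^2$. Therefore

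$$\mathcal I\le16Q+4\sum_{x>i}\|g(x)\|^2+4\sum_{x<j}\|g'(x)\|^2.$$

Let $J$ be the largest of $Q$ and all the numbers $w\|g(i+w)\|^2$ and $w\|g'(j-w)\|^2$ with $w\ge1$. Summing the harmonic series gives $\mathcal I\le(16+8\ell)J\le10\ell J$.

If $J\le12\kappa^2\ell Q$, then $Q\ge\mathcal I/(120\kappa^2\ell^2)\ge q/2$. Lemma A.3 then gives a window with information at least $\mathcal I/(32640\kappa^4\ell^2)$, as required.

Otherwise, by reflection, assume that $J=w\|g\|^2$, where from now on $g=g(i+w)$. Lemma A.2 gives $\|g\|^2\le4\kappa^2Q$, so $w>3\ell\ge3m$.

*Step 2: choose a block on which the win rates vary little.* Put $b=\lfloor w/(3m)\rfloor\ge w/(6m)$ and $x_t=i+3bt$ for $0\le t\le m$. Call judge $k$ *flat at $t\in\{1,\dots,m\}$* if $\varphi_k(x_{t-1})\le2\varphi_k(x_t)$.

The function $\varphi_k$ is nonincreasing and lies between $g_k$ and $\sqrt{\lambda_k}$ on $[i,i+w]$. Hence a judge with $g_k^2\ge2^{-m}\lambda_k$ is flat for at least $m/2$ values of $t$. By (A.1), the other judges contribute at most $1$ to $J$. Averaging over $t$, we can fix $t$ such that

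$$\sum_{k\text{ flat at }t}g_k^2\ge\frac{J-1}{2w}. \tag{A.4}$$

Let $a_-=x_{t-1}+b$ and $a_+=x_t-b$, and let $R$ be the hull of $[a_-,a_+]$. Then $|R|\ge b$.

*Step 3: control the misplaced opponents.* Let $y_-$ and $y_+$ be the smallest and largest labels in $R$. Define

$$e_k=2\kappa\sqrt{\lambda_k}\,\big[d_k(a_-,y_-)\mathbf 1\{y_-<x_{t-1}\}+d_k(y_+,a_+)\mathbf 1\{y_+>x_t\}\big].$$

By (A.3), $\|e\|\le4\kappa\sqrt{q/b}$.

Assign to each $x\in R$ a proxy $x'$. It equals $a_-$ if $x<x_{t-1}$, equals $a_+$ if $x>x_t$, and equals $x$ otherwise. Then $x'\in[x_{t-1},x_t]$, and the third bound of Lemma A.2 gives

$$|\varphi_k(x)-\varphi_k(x')|\le e_k,\qquad|\psi_k(x)-\psi_k(x')|\le e_k.$$

Assumption 3.2 gives $\varphi_k(x')-\psi_k(x')\ge g_k/\kappa$.

Call $k$ *good* if it is flat at $t$, $g_k>0$ and $e_k\le g_k/(4\kappa)$. For such $k$, put $z=\varphi_k(x_t)\ge g_k$. Every $x\in R$ satisfies

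$$\varphi_k(x)-\psi_k(x)\ge\frac{g_k}{2\kappa},\qquad\frac{3z}4\le\varphi_k(x)\le\frac{9z}4.$$

Consequently,

$$\sqrt{\alpha_k}-\sqrt{\beta_k}\ \ge\ \frac{\sum_{x\in R}\{\varphi_k(x)-\psi_k(x)\}\varphi_k(x)}{2\sqrt{\alpha_k}}\ \ge\ \frac{\sqrt{|R|}\,g_k}{12\kappa}.$$

The flat judges that are not good have $\sum g_k^2\le16\kappa^2\|e\|^2\le256\kappa^4q/b$. Combining this with (A.4) gives

$$H(R)\ge\frac1{144\kappa^2}\Big(\frac{J-1}{12\ell}-256\kappa^4q\Big)\ge\frac1{144\kappa^2}\Big(\frac{\mathcal I}{120\ell^2}-257\kappa^4q\Big)\ge\frac{\mathcal I}{34560\,\kappa^2\ell^2}.\qquad∎$$

### A.5 Proofs of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* By Poisson thinning, the batches are independent. Each round performs at most $N^4$ tests, on windows determined by earlier batches. By Lemma A.1 and (A.1), the probability that any test errs is at most

$$(m+1)N^4\cdot3Ke^{-\ell}\le6\delta/512.$$

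Work on the event that none errs. If $a\succ b$ is not correct, Assumption 3.1 puts every test for $(a,b)$ in case (a) of Lemma A.1. Hence all declarations in all rounds are correct.

Now impose Assumption 3.2 and let $q_0=816\kappa^2\Lambda$. We claim that the ranking after pilot round $t$ is $2^tq_0$-accurate. The initial ranking is $2^{m+1}q_0$-accurate, because $Q\le2^m$ for all pairs.

Suppose that the ranking before round $t$ is $2^{t+1}q_0$-accurate, and let $i>j$ have $Q(i,j)\ge2^tq_0$. By Lemma A.3, some window has information in this batch of at least

$$\frac{2^{-t}}3\cdot\frac{2^tq_0}{272\kappa^2}=\Lambda.$$

Thus $i\succ j$ is declared, which proves the claim.

The pilot ranking is therefore $q$-accurate with $q=1632\kappa^2\Lambda$. If $\mathcal I_{ij}\ge C_1\ell^2q$, Lemma A.4 gives a window whose information in the certification batch is at least $q/3\ge\Lambda$. The corresponding test fires. The threshold $C_1\ell^2q$ has the form (5). ∎

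We record an inequality used twice below:

$$\sum_k\lambda_k\sum_{x=1}^N\Big(\sqrt{P^k_{ix}}-\sqrt{P^k_{jx}}\Big)^2\le\mathcal I_{ij}. \tag{A.5}$$

It holds because, for each judge, the squares with $x=i$ and $x=j$ sum to at most $(\sqrt{P^k_{ij}}-\sqrt{P^k_{ji}})^2$. The same inequality holds for losses.

*Proof of Corollary 3.6.* Part (a) follows from correctness of the declarations.

For (b), take a pair with one member on each side of the cut. The assumed procedure distinguishes the instance from the one with this pair exchanged. By Proposition 3.4, the pair has information at least $\log5>1$ at budget $T_0$. Its information at budget $T$ is therefore at least $T/T_0$, and Theorem 3.5 applies. For the full ranking, apply this argument to all pairs.

For (c), suppose that $a=\hat a(r)>r$. The opposite case is symmetric. Some model $b\le r$ is listed above $a$, so $a\succ b$ was not declared and $\mathcal I_{ab}$ is below the threshold (5). By Assumption 3.1 and (A.5),

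$$\lambda_1\sum_x(P_{ax}-P_{rx})^2\le\lambda_1\sum_x(P_{ax}-P_{bx})^2\le4\mathcal I_{ab}.\qquad∎$$

### A.6 Proof of Theorem 3.7

The tests in Step 4 are selected independently of the certification batch, and pooled judges satisfy Assumption 3.1. There are at most $K(K+1)N^4$ such tests. By Lemma A.1, none errs except with probability $6\delta/512$. Together with Appendix A.5, this proves the first assertion of the theorem.

Now assume model (1). Let $\pi^*$ list the judges by decreasing $\gamma_k$, and let $\mathcal I^S_{ij}$ be the oracle information of the pooled judge $S$.

**Lemma A.5 (One prefix suffices).** *If $\mathcal I_{ij}\ge16$, then some prefix $S$ of $\pi^*$ has $\mathcal I^S_{ij}\ge\mathcal I_{ij}/(128\ell)$.*

*Proof.* Take $i>j$ and let $\rho_k=1-e^{-\gamma_k(s_i-s_j)}$. Fix one term of (3), and write its arguments for judge $k$ as $(u_k,v_k)$. Their log-odds differ by $\gamma_k(s_i-s_j)$, or by twice this amount for the direct term. Hence

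$$u_k-v_k=\rho_k'\,u_k(1-v_k)\quad\text{for some }\rho_k'\in[\rho_k,2\rho_k]. \tag{A.6}$$

It follows that

$$h(u_k,v_k)\le\frac{(u_k-v_k)^2}{u_k}+\frac{(u_k-v_k)^2}{1-v_k}\le4\rho_k(u_k-v_k). \tag{A.7}$$

Suppose that $\rho_k\ge\rho>0$ on $S$, and let $\bar u,\bar v$ be the $\lambda$-weighted averages over $S$. For the direct term, and for opponents with $s_x\ge s_j$, all judges have $1-v_k\ge1/2$. Then (A.6) gives $\bar u\le2(\bar u-\bar v)/\rho$. For the other opponents all judges have $u_k\ge1/2$, and the same bound holds for $1-\bar v$. In both cases,

$$h(\bar u,\bar v)\ge\frac{(\bar u-\bar v)^2}{4\min\{\bar u,1-\bar v\}}\ge\frac\rho8(\bar u-\bar v). \tag{A.8}$$

Let $V_k=\lambda_k\{P^k_{ij}-P^k_{ji}+2\sum_{x\ne i,j}(P^k_{ix}-P^k_{jx})\}$. Summing (A.7) and (A.8) over the terms of (3) gives

$$\mathcal I^{\{k\}}_{ij}\le4\rho_kV_k,\qquad\mathcal I^S_{ij}\ge\frac\rho8\sum_{k\in S}V_k.$$

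By (A.1), $\sum_kV_k\le2^{m+1}$. Judges with $\rho_k\le2^{-m}$ therefore contribute at most $8$ to $\mathcal I_{ij}$. For some $t\in\{1,\dots,m\}$, the judges with $\rho_k\in(2^{-t},2^{1-t}]$ contribute at least $(\mathcal I_{ij}-8)/m$. The set $S=\{k:\rho_k>2^{-t}\}$ is a prefix of $\pi^*$ and satisfies $\mathcal I^S_{ij}\ge(\mathcal I_{ij}-8)/(64m)$. ∎

Formula (4) follows from (A.6)–(A.8) with $S=\{k\}$. Indeed, $\rho_k\asymp\min\{1,\gamma_k(s_i-s_j)\}$, and $u_k(1-v_k)$ is within a factor $4$ of the exponential in (4), taken to be $1$ for the direct term.

*Step 1: the true ordering works for all pairs.* Pooled judges have the form (2), so they are $8$-regular. Take $\kappa=8$ in $C_1$, and set

$$q_1=1632\cdot8^2\cdot50\,\ell,\qquad\Gamma=128\,C_1q_1\ell^2.$$

By the argument of Appendix A.5, every prefix $S$ of $\pi^*$ has a pilot ranking $r_S$ that is $q_1$-accurate for the pooled judge $S$, except with total probability $3KmN^4e^{-\ell}\le3\delta/512$. Condition on pilot batches for which this holds. All rankings $r_S$ are now fixed.

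Define $y_\pi(e)$ like $Y_\pi(e)$, with the counts replaced by their means. The triangle inequality in Euclidean space and (A.5) give

$$y_\pi(e)^2\le\mathcal I_e\quad\text{for every }\pi. \tag{A.9}$$

Applying Lemma A.5 and then Lemma A.4 to the resulting pooled judge gives

$$y_{\pi^*}(e)^2\ge\frac{\mathcal I_e}{384\,C_1\ell^3}\ge\frac{\mathcal I_e}\Gamma\qquad\text{whenever }\mathcal I_e\ge\Gamma\ell. \tag{A.10}$$

*Step 2: every ordering has few noisy models.* Fix $L$, so that $\tau^2=16\ell L$. Call a model *win-noisy for $\pi$* if, for some prefix $S$ of $\pi$ and some window of $r_S$, its pooled win count $A$ in the selection batch satisfies $|\sqrt A-\sqrt{\mathbb EA}|>\tau$. Define *loss-noisy* in the same way.

By (A.2), a given model is win-noisy with probability at most $2KN^2e^{-\tau^2}$. These events are independent across models, since they involve different rows of the count matrices. With $n=\lfloor K/(8L)\rfloor+1$, the probability of at least $n$ win-noisy models is at most

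$$(2KN^3e^{-\tau^2})^n\le e^{-15n\ell L}\le e^{-K\ell-\ell L}.$$

The same bound holds for losses, using columns.

Take a union bound over both types, the $K!\le e^{K\ell}$ orderings and all $L$. Except with probability $4e^{-\ell}$, for every $L$ and $\pi$ the set $Z_\pi$ of noisy models has size at most $K/(4L)$. For a pair $e$ avoiding $Z_\pi$,

$$|Y_\pi(e)-y_\pi(e)|\le2\tau. \tag{A.11}$$

*Step 3: the true ordering is admissible.* Fix $\pi'$. Let $e$ avoid $Z_{\pi'}\cup Z_{\pi^*}$ and satisfy $Y_{\pi'}(e)\ge(6\sqrt\Gamma+2)\tau$. By (A.11) and (A.9), $\mathcal I_e\ge36\Gamma\tau^2$. Then (A.10) gives $y_{\pi^*}(e)\ge6\tau$, and (A.11) gives $Y_{\pi^*}(e)\ge4\tau$.

Thus $Z_{\pi'}\cup Z_{\pi^*}$ is a vertex cover of the required size. An admissible ordering exists, so $\hat\pi=\hat\pi_L$ is admissible.

*Step 4: any admissible ordering works outside $K/L$ models.* Let $W$ be the vertex cover provided by admissibility of $\hat\pi$ against $\pi'=\pi^*$. Put

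$$E_L=Z_{\pi^*}\cup W\cup Z_{\hat\pi},\qquad\text{so that }|E_L|\le K/L.$$

Let $e=\{i,j\}$, with $i>j$, avoid $E_L$ and satisfy $\mathcal I_e\ge\Gamma(6\sqrt\Gamma+4)^2\tau^2$. This threshold is at most $C\ell^7L$.

By (A.10) and (A.11), $Y_{\pi^*}(e)\ge(6\sqrt\Gamma+2)\tau$. Since $e$ avoids $W$, we have $Y_{\hat\pi}(e)\ge4\tau$. Since it avoids $Z_{\hat\pi}$, we obtain $y_{\hat\pi}(e)^2\ge4\tau^2\ge64\ell$.

The certification batch has the same means as the selection batch. Hence one of the tests for $(i,j)$ in Step 4 of the algorithm is in case (b) of Lemma A.1, where $\Lambda=50\ell$ for a single pooled judge. That test fires.

The failure probabilities sum to at most $15\delta/512+4e^{-\ell}<\delta$. ∎

### A.7 Proof of Theorem 3.8

In this proof the labels are fixed and need not follow the true order. Put $\lambda=1/M$ and $p=\frac1{10}\sqrt{M/K}$. Draw $\varepsilon$ uniformly from $\{-1,1\}^M$, and independently make each judge an *expert* with probability $p$. For a large number $B$, set

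$$s_{2r-1}=rB+\tfrac{\varepsilon_r}2,\quad s_{2r}=rB-\tfrac{\varepsilon_r}2\quad(r\le M),\qquad s_a=aB\quad(a>2M).$$

Experts have $\gamma_k=B$, and the other judges have $\gamma_k=B^{-1/2}$. The $M$ designated pairs are $\{2r-1,2r\}$.

As $B\to\infty$, all Poisson means converge, so the laws of the data converge in total variation. In the limit, counts outside the designated pairs do not depend on $\varepsilon$ or on who is an expert. Within those pairs, experts are always right and the other judges toss fair coins.

We first analyze this limit. Let $\nu_0$ be the law of the $2M$ relevant counts of a non-expert, and $\nu_\varepsilon$ that of an expert. Given $\varepsilon$, the judges' records are i.i.d. with law $f_\varepsilon=(1-p)\nu_0+p\nu_\varepsilon$.

For Poisson mass functions $p_\alpha,p_\beta,p_\mu$ with $\mu>0$, we have $\sum p_\alpha p_\beta/p_\mu=\exp\{(\alpha-\mu)(\beta-\mu)/\mu\}$. Hence

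$$\sum\frac{\nu_\varepsilon\nu_{\varepsilon'}}{\nu_0}=e^{\lambda\langle\varepsilon,\varepsilon'\rangle}.$$

If $\varepsilon$ and $\varepsilon'$ differ in one coordinate, it follows that

$$\sum\big(\sqrt{f_\varepsilon}-\sqrt{f_{\varepsilon'}}\big)^2\le\frac{p^2}{4(1-p)}\sum\frac{(\nu_\varepsilon-\nu_{\varepsilon'})^2}{\nu_0}=\frac{p^2\cdot2e(1-e^{-2\lambda})}{4(1-p)}\le\frac{2ep^2}M.$$

Squared Hellinger distance is subadditive over independent observations, and its square root bounds total variation. The laws of all $K$ records are therefore at total variation distance at most $\sqrt{2e/100}<0.234$. Averaging over $\varepsilon$, any procedure misorders each designated pair with probability greater than $0.383$.

Fix $B$ so large that this probability remains at least $0.38$, and so that $h(\sigma(B),\sigma(-B))\ge1$. The number of experts is below $pK/2$ with probability at most $e^{-pK/8}\le e^{-\sqrt K/80}$. This is at most $0.13$ for $K\ge K_0$.

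Configurations with at least $pK/2$ experts thus contribute at least $(0.38-0.13)M=M/4$ to the expected number of misordered pairs. One such configuration must have conditional expectation at least $M/4$. In that configuration, the experts' direct comparisons alone give each designated pair

$$\mathcal I_{ij}\ge\frac{pK\lambda}2=\frac1{20}\sqrt{K/M}.\qquad∎$$
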